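\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Memory Lower Bound for Learning and Control with Biased Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recursive parameter tuners are expected to bring the prediction error down to the level of the disturbance. A high-order tuner has been analyzed under noise that has a bounded conditional second moment and a conditional mean of size at most $d$. In this paper, we show that the accuracy of every tuner under such noise is limited by its memory. With $N$ parameters, a tuner that stores fewer than $\exp(cN/K^2)$ bits can be forced to make errors of size $Kd$ on a positive fraction of the samples, however long it runs and even under persistent excitation. A tuner based on high-order moments matches this exponent up to a factor of order $\log K$. Thus the best residual error with polynomial memory is of order $d\sqrt N$, and an error of order $d$ requires exponential memory. Neither bounded noise nor zero-mean noise has this effect on its own. Additionally, we show that the obstruction disappears if the tuner has a random register that the environment cannot observe.
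\end{abstract}

\section{Introduction}
Linear regression models underlie much of adaptive filtering, identification and control \cite{GS}. Their parameters are usually estimated by a tuner, which reads one sample at a time and carries only a small state forward. Its quality under noise is judged by the residual set that the error eventually enters.

The high-order tuner (HT) of Gaudio et al.\ \cite{Gaudio} enlarges the state from one parameter vector to two, so that momentum can be used with time-varying regressors. Related algorithms are studied in \cite{Cui,Gibson,Jin}. McDonald, Cui, Gaudio and Annaswamy \cite{MCGA} examined the HT under noise whose conditional mean is bounded by $d$ and whose conditional second moment is bounded by $\sigma^2$, given the past states of the tuner. Their residual set depends on $d$, $\sigma$ and the size of the unknown parameter. We ask how small this set can be made by a tuner of any order or structure.

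The two extreme cases are well understood. If the noise itself is bounded by $d$, a dead zone brings the error down to $O(d)$ with one parameter vector \cite{PN,GS}. If the noise has zero mean, least squares applies \cite{LW}, and the statistical cost of feedback is quantified in \cite{Khamaru,Lattimore}. Bounded bias has been studied in learning theory under the name of misspecification \cite{SS}. In particular, Du et al.\ \cite{Du} and Lattimore, Szepesv\'ari and Weisz \cite{LSW} used nearly orthogonal vectors to show that uniform accuracy well below $d\sqrt N$ can require exponentially many samples. Such bounds concern the transient. They do not restrict the residual set, as the dead zone shows.

Our approach belongs to the study of learning with limited memory, which goes back to Hellman and Cover \cite{HC}. Tradeoffs between samples and subquadratic memory are known for regression \cite{SSV}. Memory lower bounds are also known for prediction with expert advice \cite{PR} and for streams chosen by an adversary who sees the state \cite{Ajtai}. Closest to our problem are the results of \cite{LWW,WY} on sketching the function $v\mapsto\max_k|\phi_k^Tv|$, where the distortion attainable in polynomial space is roughly $\sqrt N$. A tuner need not maintain such a sketch, and the dead zone does not, so these results give no lower bound here.

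The primary contribution of this paper is a lower bound on the residual error of all tuners under the noise model of \cite{MCGA}. If a tuner stores $s$ bits and $2s+4\le\exp(N/(64K^2))$, then the worst-case expected number of errors of size $Kd$ grows linearly with the horizon $T$. The number is still $T^{1-o(1)}$ when the noise is a bounded disturbance plus Gaussian white noise of any positive variance. Conversely, for $44\le K\le\sqrt N$ we construct a deterministic tuner that makes $O(\log T)$ such errors. It stores $\exp(O(NK^{-2}\log K))$ bits, apart from a logarithmic word length. For polynomial memory the two bounds agree up to a constant factor in $K$, at $K=\Theta(\sqrt N)$.

Section \ref{sec:problem} states the problem and two known tools. Section \ref{sec:alg} introduces the algorithms. Section \ref{sec:main} proves the lower bound and the convergence results, and Section \ref{sec:conc} concludes.

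\section{Problem Statement and Preliminaries}\label{sec:problem}
Let $\{\F_k\}$ be a filtration and let $\{\eta_k\}$ be an adapted noise process. As in \cite{MCGA}, we assume that
\begin{equation}\label{eq:noise}
|E(\eta_{k+1}\mid\F_k)|\le d,\qquad E(\eta_{k+1}^2\mid\F_k)\le\sigma^2\quad\text{a.s.}
\end{equation}
We take $0<d\le\sigma$, since the second condition already bounds the mean by $\sigma$. The outputs are
\begin{equation}\label{eq:model}
y_{k+1}=\phi_k^T\theta^*+\eta_{k+1},\qquad \|\phi_k\|\le1,\qquad\|\theta^*\|\le R,
\end{equation}
where $\phi_k\in\R^N$ is $\F_k$-measurable, $\theta^*$ is a fixed unknown vector, and $R\ge d$. The designer may know $d$, $\sigma$, $R$ and the horizon $T$.

A \emph{tuner with $s$ bits} has a state $x_k$ in a set of at most $2^s$ elements, and operates by
\begin{equation}\label{eq:tuner}
\hat y_{k+1}=G_k(x_k,\phi_k),\qquad x_{k+1}\sim F_k(\,\cdot\mid x_k,\phi_k,y_{k+1}).
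\end{equation}
The maps $G_k$ and the transition kernels $F_k$ are measurable and otherwise arbitrary. Computation, a clock and fresh random numbers are therefore free, and $x_0$ may be random. The usual prediction $\hat y_{k+1}=\phi_k^T\theta_k$, with $\theta_k$ a function of $x_k$, is a special case. Every digital implementation of the HT or of least squares has the form \eqref{eq:tuner}. Some limit on precision is needed in so general a class, because one exact real number could encode all of the data.

An \emph{environment} is a choice of $\theta^*$ together with a rule that generates regressors and noise satisfying \eqref{eq:noise} and \eqref{eq:model}. Following \cite{MCGA}, we include the state $x_k$ in $\F_k$, so the rule may depend on it. For a deterministic tuner, this only means that the rule may depend on past data. The convention is changed only for Algorithm \ref{alg:hidden}.

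Without excitation, parameter errors can be assessed only through their effect on the output. We count the \emph{excursions} beyond $K$ times the bias bound:
\begin{equation}
X_T(K)=\#\{0\le k<T:\ |\hat y_{k+1}-\phi_k^T\theta^*|\ge Kd\}.
\end{equation}
If $\theta_k$ converges to a closed ball about $\theta^*$ of radius less than $Kd$, then $X_\infty(K)$ is finite.

We note that the almost sure boundedness asserted in \cite[Theorem 4.1]{MCGA} does not hold for all noise satisfying \eqref{eq:noise}. For $N=1$ and $\phi_k\equiv1$, the HT update expresses $\eta_{k+1}$ as a fixed affine function of two consecutive states. Gaussian white noise therefore makes the state unbounded almost surely. We use only the noise model of that paper.

Two known results are needed. The first is due to Pinelis \cite[Theorem 3.5]{Pinelis}.

\begin{theorem}\label{thm:pinelis}
Let $\xi_1,\dots,\xi_m$ be martingale differences in a Euclidean space, with $\|\xi_j\|\le c_j$ for constants $c_j$. Then $P(\|\sum_j\xi_j\|\ge t)\le2\exp(-t^2/(2\sum_jc_j^2))$ for all $t>0$.
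\end{theorem}

The second supplies nearly orthogonal vectors. Case (a) is the usual random construction, and case (b) is a polynomial construction as in \cite{AGHP}. Both are verified in the Appendix.

\begin{lemma}\label{lem:vectors}
Let $K\ge1$ and let $M\ge2$ be an integer. Suppose that either
\begin{itemize}
\item[(a)] $M\le\exp(N/(64K^2))$, or
\item[(b)] $M\le N^t$ and $K\le\sqrt N/(32t)$ for some integer $t\ge1$.
\end{itemize}
Then there are unit vectors $u_1,\dots,u_M\in\R^N$ whose coordinates and pairwise inner products are all at most $1/(4K)$ in absolute value.
\end{lemma}

\section{The Tuner Algorithms}\label{sec:alg}
In describing and analyzing the algorithms, we choose units in which $d=1$ and round $R$ up to an integer. Both algorithms first quantize the data. Let $\bar\phi_k$ be obtained by rounding each coordinate of $\phi_k$ toward zero to a multiple of $h=1/(NR)$. Then $\|\bar\phi_k\|\le1$ and $\|\bar\phi_k-\phi_k\|\le1/R$. Let $\bar y_{k+1}$ be obtained by clipping $y_{k+1}$ to $[-Y,Y]$, where $Y=R+\lceil\sigma^2\rceil$, and rounding to the nearest integer.

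Clipping changes the output by at most $(|\eta_{k+1}|-\sigma^2)_+\le\eta_{k+1}^2/(4\sigma^2)$. The original bias, the rounding of $\phi_k$, the clipping and the rounding of the output thus contribute at most $1$, $1$, $1/4$ and $1/2$ to the conditional mean. Hence
\begin{equation}\label{eq:quant}
\bar y_{k+1}=\bar\phi_k^T\theta^*+b_k+\zeta_{k+1},\qquad|b_k|\le3,\quad E(\zeta_{k+1}\mid\F_k)=0,\quad|\zeta_{k+1}|\le2Y.
\end{equation}

The first algorithm stores moments of order $2p$, where $p\ge1$ is an integer. Let $\psi(v)=v^{\otimes p}$. These tensors lie in the space of symmetric tensors, of dimension $D=\binom{N+p-1}{p}$, and $\langle\psi(u),\psi(v)\rangle=(u^Tv)^p$. The algorithm accepts only some of the samples. Denote those accepted so far by $(a_j,z_j)$, $0\le j<m$, and give them the weights $w_j=2^{\lfloor j/n\rfloor}/n$, where $n$ is a design parameter. The state consists of
\begin{equation}\label{eq:state}
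m,\qquad A=\sum_{j<m}w_ja_j^{\otimes2p},\qquad B=\sum_{j<m}w_jz_ja_j^{\otimes(2p-1)}.
\end{equation}
Put $g=\lfloor m/n\rfloor$ and $\omega_j=2^{-g-1}w_j$. The state determines the operator $\Sigma=R^{-2p}I+\sum_{j<m}w_j\psi(a_j)\psi(a_j)^T$ and the polynomials
\[
Q(v)=\sum_{j<m}\omega_j(a_j^Tv)^{2p},\qquad J(\theta,v)=\sum_{j<m}\omega_j(a_j^Tv)^{2p-1}(a_j^T\theta-z_j).
\]
It therefore determines the compact convex set
\begin{equation}\label{eq:Theta}
\Theta=\Big\{\theta:\ \|\theta\|\le R,\ \ |J(\theta,v)|\le3Q(v)^{1-\frac1{2p}}+\tfrac12\ \text{ whenever }\|v\|\le2R\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{Moment Tuner}\label{alg:moment}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $p,n$; set $m=0$, $A=0$, $B=0$
\FOR{$k=0,1,2,\dots$}
\STATE Let $\theta_k$ be the point of least norm in $\Theta$, or $0$ if $\Theta$ is empty
\STATE Receive $\phi_k$, predict $\phi_k^T\theta_k$, receive $y_{k+1}$
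\STATE If $2^g\langle\psi(\bar\phi_k),\Sigma^{-1}\psi(\bar\phi_k)\rangle>2D$, accept $(\bar\phi_k,\bar y_{k+1})$ and update \eqref{eq:state}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 5 is a dead zone on the novelty of the regressor. Similar selection rules appear in \cite{SL,WY}. The use of tensor powers to improve on the factor $\sqrt N$ is taken from Barvinok's approximations of convex bodies \cite{Barvinok}.

The second algorithm monitors one randomly chosen regressor at a time. Let $\mathcal C$ be the set of points of $h\mathbb Z^N$ in the unit ball, so that $|\mathcal C|\le(2NR+1)^N$.

\begin{algorithm}[H]
\caption{Dead Zone with a Concealed Register}\label{alg:hidden}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, integer $n$; set $\theta=0$
\FOR{each epoch of $\lceil\sqrt T\rceil$ samples (the last may be shorter)}
\STATE Draw $c$ uniformly from $\mathcal C$, and predict $\phi_k^T\theta$ throughout the epoch
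\STATE Let $z$ be the mean of $\bar y_{k+1}$ over the first $n$ samples of the epoch with $\bar\phi_k=c$
\STATE At the end of the epoch, if $n$ such samples occurred, $|c^T\theta-z|\ge5$, and fewer than $R^2$ updates have been made, set $\theta\leftarrow\theta-\operatorname{sign}(c^T\theta-z)\,c$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Lower bound and convergence}\label{sec:main}
We prove the lower bound in Section \ref{sec:lower}. Section \ref{sec:upper} shows that Algorithm \ref{alg:moment} nearly attains it, and Section \ref{sec:hidden} shows how Algorithm \ref{alg:hidden} avoids it.

\subsection{Lower Bound for Tuners with Limited Memory}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $K\ge1$ and $R\ge2Kd$, and suppose that $M=2s+4$ satisfies (a) or (b) of Lemma \ref{lem:vectors}. Let $T\ge1$ and $H=\lfloor T/(N+1)\rfloor$. The following hold for every tuner with $s$ bits.
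\begin{enumerate}
\item There is an environment with $E(\eta_{k+1}^2\mid\F_k)\le d^2$ in which
\begin{equation}\label{eq:lower}
E\,X_T(K)\ge\frac{H}{256K^2(s+3)^2}.
\end{equation}
\item Let $\varsigma>0$ with $d^2+\varsigma^2\le\sigma^2$. There is an environment in which $\eta_{k+1}$ is the sum of an $\F_k$-measurable disturbance bounded by $d$ and an $\mathsf N(0,\varsigma^2)$ variable independent of $\F_k$, and
\begin{equation}\label{eq:lowerG}
E\,X_T(K)\ge\frac{H}{32(s+3)^2(r+1)(8eK)^r}.
\end{equation}
Here $r$ is the least positive integer with $(2Kd/\varsigma)^{r+1}/\sqrt{(r+1)!}\le1/(4MT)$. With the other quantities fixed, $r=O(\log T/\log\log T)$ and the right side is $T^{1-o(1)}$.
\end{enumerate}
In both cases the regressors are unit vectors and $\sum_{j=k}^{k+N}\phi_j\phi_j^T\succeq I$ for all $k$.
\end{theorem}

\begin{proof}
We attach to each of $M+1$ candidate parameters the worst-case number of excursions still to come. The sum of these numbers over a subset of candidates acts as a Lyapunov function. It can be forced to decrease unless the state carries much information about the subset, and $s$ bits are too few for that.

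\emph{Step 1: candidates and output laws.} Take $u_1,\dots,u_M$ from Lemma \ref{lem:vectors}. Put $\rho=2Kd$, $\theta^{(0)}=0$ and $\theta^{(i)}=\rho u_i$. With $e_1,\dots,e_N$ the standard basis,
\begin{equation}\label{eq:small}
u_j^T\theta^{(j)}=\rho,\qquad|u_j^T\theta^{(i)}|\le d/2\quad(i\ne j),\qquad|e_l^T\theta^{(i)}|\le d/2.
\end{equation}
Write $\nu(f)=\int f\,d\nu$. We use a finite set $\mathcal Q$ of output laws, a mixture $\nu_0$ of its members, a further law $\nu_1$, and a number $0<\tau\le1/2$, with two properties.
\begin{itemize}
\item[(P1)] An output drawn from any $\nu\in\mathcal Q$ has noise of the required kind if $|\phi_k^T\theta^*|\le d/2$. So does an output drawn from $\nu_1$ if $\phi_k^T\theta^*=\rho$.
\item[(P2)] Let $f$ be measurable with $|f|\le T$. If $\nu(f)\le0$ for all $\nu\in\mathcal Q$ and $\nu_0(f)\ge-\tau$, then $\nu_1(f)\le1/(2M)$.
\end{itemize}
For part 1, let $\delta_y$ be the point mass at $y$, and take
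\[
q=\frac1{16K^2},\quad\mathcal Q=\{\delta_0,\ (1-q)\delta_0+q\delta_\rho\},\quad\nu_0=\delta_0,\quad\nu_1=\delta_\rho,\quad\tau=\frac q{2M}.
\]
Under $\nu_1$ the noise vanishes. Under the laws in $\mathcal Q$ its second moment is at most $d^2/4+q(\rho+d/2)^2<d^2$. This proves (P1). The hypotheses of (P2) give $qf(\rho)\le-(1-q)f(0)\le\tau$, which proves (P2). For part 2, the Appendix gives Gaussian laws with both properties and $\tau=1/(4M(r+1)(8eK)^r)$.

\emph{Step 2: value functions.} Divide time into rounds of $N+1$ samples. A round with \emph{action} $(j,\nu)$, where $1\le j\le M$, starts with the regressor $u_j$ and an output drawn from $\nu$. It continues with $e_1,\dots,e_N$, whose outputs are drawn independently from $\nu_0$. Any sequence of rounds has the stated excitation property.

For a function $V$ of the state, let $P_t^{j,\nu}V(x)$ be its expected value after round $t$, when the round starts in state $x$ and has action $(j,\nu)$. This operator depends on the tuner but not on $\theta^*$.

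Call $(j,\nu)$ \emph{admissible for $i$} if either $j\ne i$ and $\nu\in\mathcal Q$, or $j=i$ and $\nu=\nu_1$. By \eqref{eq:small} and (P1), any rule that selects actions admissible for $i$ is an environment of the required kind, with $\theta^*=\theta^{(i)}$. Let $\chi_t^i(x,j)$ be the indicator of $|G_{t(N+1)}(x,u_j)-u_j^T\theta^{(i)}|\ge Kd$. Define $V_H^i=0$ and
\begin{equation}\label{eq:bellman}
V_t^i(x)=\max_{(j,\nu)\text{ admissible for }i}\big\{\chi_t^i(x,j)+P_t^{j,\nu}V_{t+1}^i(x)\big\}.
\end{equation}
Then $0\le V_t^i\le H$. The environment that selects maximizing actions, and arbitrary admissible ones after $H$ rounds, has $E\,X_T(K)\ge E\,V_0^i(x_0)$.

\emph{Step 3: a decrease in one round.} For $S\subseteq\{1,\dots,M\}$, put $V_t^S=\sum_{i\in S\cup\{0\}}V_t^i$. Fix $t<H$ and a state $x$, and let
\[
f_{ij}(y)=P_t^{j,\delta_y}V_{t+1}^i(x)-V_t^i(x).
\]
Then $|f_{ij}|\le T$, and $\nu(f_{ij})$ is the expected change of $V^i$ under the action $(j,\nu)$. By \eqref{eq:bellman},
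\begin{equation}\label{eq:drift}
\nu(f_{ij})\le-\chi_t^i(x,j)\quad(i\ne j,\ \nu\in\mathcal Q\cup\{\nu_0\}),\qquad\nu_1(f_{jj})\le-\chi_t^j(x,j).
\end{equation}
Form a directed graph on $\{0,\dots,M\}$, with an edge $i\to j$ when $j\ge1$, $i\ne j$ and $\nu_0(f_{ij})<-\tau$. It depends on $t$ and $x$, but not on $S$. Let $\Gamma_{t,x}(S)$ be the set of vertices that receive an edge from $S\cup\{0\}$. We claim that if $\Gamma_{t,x}(S)\ne S$, then some action decreases $V^S$ by at least $\tau$ in expectation. There are two cases.
\begin{enumerate}
\item There is $j\in\Gamma_{t,x}(S)\setminus S$. Use $(j,\nu_0)$. By \eqref{eq:drift}, no term of $V^S$ increases in expectation. A term with an edge to $j$ decreases by more than $\tau$.
\item There is $j\in S\setminus\Gamma_{t,x}(S)$. Use $(j,\nu_1)$. Since there is no edge $0\to j$ and $\tau<1$, \eqref{eq:drift} gives $\chi_t^0(x,j)=0$. The prediction at $u_j$ is thus less than $Kd$ in absolute value. Hence $\chi_t^j(x,j)=1$, and $V^j$ decreases by at least $1$ in expectation. There are at most $M$ other terms, and none has an edge to $j$. By (P2), each increases by at most $1/(2M)$. The net decrease is at least $1/2\ge\tau$.
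\end{enumerate}

\emph{Step 4: each state blocks few subsets.} We show that $\Gamma_{t,x}(S)=S$ has at most $2^{M/2}$ solutions. The solutions are the fixed points of a disjunctive Boolean network, and their description by strongly connected components is standard \cite{JLV}.

Call a strongly connected component \emph{large} if it has at least two vertices. No edge enters $0$, so there are at most $M/2$ large components. Let $S$ be a solution. Every edge from $S\cup\{0\}$ ends in $S$. Therefore $S$ contains each large component that it meets, and every nonzero vertex reachable from such a component or from $0$.

Conversely, every vertex of $S$ has a predecessor in $S\cup\{0\}$. Following predecessors, we either reach $0$ or close a cycle in $S$. The graph has no loops, so this cycle lies in a large component. Thus $S$ is determined by the large components that it contains, which proves the bound.

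\emph{Step 5: summation.} Call $S$ \emph{free in round $t$} if $S\ne\{1,\dots,M\}$ and $\Gamma_{t,x}(S)\ne S$ for every state $x$. The number of sets that are not free in a given round is at most
\[
1+2^s2^{M/2}=1+2^{M-2}\le2^{M-1}.
\]
By averaging, some proper subset $S$ is free in at least $H/2$ of the first $H$ rounds.

Drive the tuner with the action from Step 3 in those rounds. In the other rounds use $(j,\nu_0)$ with any $j\notin S$, which does not increase $V^S$ in expectation. This auxiliary input need not be admissible for any candidate, since it serves only to compare the functions $V_t^S$. As $V_H^S=0$, summing the expected decreases gives $E\,V_0^S(x_0)\ge\tau H/2$. Hence some $i$ satisfies
\[
E\,V_0^i(x_0)\ge\frac{\tau H}{2(M+1)}.
\]
Substituting the two values of $\tau$ and using $M(M+1)\le4(s+3)^2$ gives \eqref{eq:lower} and \eqref{eq:lowerG}.
\end{proof}

For tuners with constant coefficients, such as the HT, one environment serves for all large horizons.

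\begin{corollary}
Under the hypotheses of Theorem \ref{thm:lower}, suppose that $F_k$ and $G_k$ do not depend on $k$. Then some environment as in part 1 satisfies
\[
\liminf_{T\to\infty}\frac{E\,X_T(K)}{T}\ge\frac1{256(N+1)K^2(s+3)^2}.
\]
In particular, infinitely many excursions occur with positive probability.
\end{corollary}

\begin{proof}
For each $i$, \eqref{eq:bellman} now describes a time-invariant Markov decision process with finitely many states and actions. In such a process, the optimal $H$-stage reward divided by $H$ converges to the optimal average reward, and a stationary policy attains this average \cite[Chapter 9]{Puterman}. Choose the candidate with the largest limit. The last statement follows from bounded convergence.
\end{proof}

These bounds also apply to control. For the plant $\xi_{k+1}=v_k+\phi_k^T\theta^*+\eta_{k+1}$ with measured $\phi_k$, a controller with $s$ bits and input $v_k=-G_k(x_k,\phi_k)$ is a tuner. At each excursion, $|E(\xi_{k+1}\mid\F_k)|\ge(K-1)d$.

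\subsection{Convergence Properties of the Moment Tuner}\label{sec:upper}
For $0<\delta\le1$, define the word length $L_\delta=\log_2(2NR\sigma/d^2)+\log_2\log_2(4/\delta)$.

\begin{theorem}\label{thm:upper}
Let $p\ge1$ and $K=31\sqrt{1+N/p}$. For a suitable $n$, Algorithm \ref{alg:moment} is a deterministic tuner with
\[
s=O\left(\binom{N+2p}{2p}\,p\,L_\delta\right)
\]
bits, where the implied constant is absolute. Its estimate changes only finitely often. In every environment, $X_\infty(K)\le C\log(2/\delta)$ with probability at least $1-\delta$, where $C$ depends only on $N$, $p$, $R/d$ and $\sigma/d$. In particular, $\delta=1/T$ gives $E\,X_T(K)=O(\log T)$.
\end{theorem}

\begin{proof}
In the units of Section \ref{sec:alg}, put
\[
W=4Y^2(2R)^{4p},\quad n=\max\{2D,\lceil2W\ln(2W^2/\delta)\rceil\},\quad m_*=n(1+\lfloor2p\log_2R\rfloor)\le nW.
\]

\emph{Number of accepted samples.} By the matrix determinant lemma, each acceptance multiplies $\det\Sigma$ by more than $1+2D/n\ge2^{2D/n}$. When $m=gn$, we have $\|\Sigma\|\le R^{-2p}+2^g-1\le2^g$, and so
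\[
R^{-2pD}4^{gD}\le\det\Sigma\le2^{gD}.
\]
Hence $2^g\le R^{2p}$ and $m<m_*$ for every input. The estimate changes only upon an acceptance.

\emph{Memory.} The symmetric tensors $A$ and $B$ together have at most $\binom{N+2p}{2p}$ distinct entries. The entries of $nA$ and $nB$ are integer multiples of $h^{2p}$, of size at most $2nR^{2p}Y$. Since $D\le N^p$, we have $\log n=O(pL_\delta)$. Each entry, and the counter $m$, can thus be stored exactly in $O(pL_\delta)$ bits.

\emph{Feasibility of $\theta^*$.} Let $\zeta^{(j)}$ be the term $\zeta_{k+1}$ in \eqref{eq:quant} for the $j$th accepted sample, with $\zeta^{(j)}=0$ and $a_j=0$ if there is no such sample. Acceptance at time $k$ is $\F_k$-measurable, so the tensors $\zeta^{(j)}a_j^{\otimes(2p-1)}$ are martingale differences. For fixed $m$ the weights $\omega_j$ are deterministic, with $\sum_j\omega_j\le1$ and $\omega_j\le1/(2n)$. Theorem \ref{thm:pinelis} and a union bound show that
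\begin{equation}\label{eq:good}
\Big\|\sum_{j<m}\omega_j\zeta^{(j)}a_j^{\otimes(2p-1)}\Big\|\le(2R)^{-2p}\qquad\text{for all }m<m_*,
\end{equation}
except with probability at most $2nWe^{-n/W}\le2W^2e^{-n/(2W)}\le\delta$.

Assume \eqref{eq:good}, and let $\|v\|\le2R$. The terms $\zeta^{(j)}$ contribute at most $1/(2R)\le1/2$ to $|J(\theta^*,v)|$. By H\"older's inequality, the biases contribute at most $3Q(v)^{1-1/(2p)}$. Therefore $\theta^*\in\Theta$ at all times.

\emph{Prediction error.} Let $v=\theta_k-\theta^*$. Both $\theta_k$ and $\theta^*$ lie in $\Theta$, so
\[
Q(v)=J(\theta_k,v)-J(\theta^*,v)\le6Q(v)^{1-\frac1{2p}}+1.
\]
This implies $Q(v)\le7^{2p}$. If sample $k$ is not accepted, the Cauchy--Schwarz inequality gives
\begin{align*}
(\bar\phi_k^Tv)^{2p}&\le\langle\psi(\bar\phi_k),\Sigma^{-1}\psi(\bar\phi_k)\rangle\,\langle\psi(v),\Sigma\psi(v)\rangle\\
&\le2D\,2^{-g}\big(2^{2p}+2^{g+1}Q(v)\big)\le6D\cdot7^{2p}.
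\end{align*}
Using $D\le(e(1+N/p))^p$ and $\|\phi_k-\bar\phi_k\|\,\|v\|\le2$, we obtain
\[
|\phi_k^Tv|\le7\sqrt{6e(1+N/p)}+2<K.
\]
Excursions thus occur only at accepted samples, and there are fewer than $m_*$ of those.
\end{proof}

We can now compare the two theorems, with $\delta=1/T$. The choice $p=1$ attains $K=31\sqrt{N+1}$ with $O(N^2L_\delta)$ bits. By case (b), every tuner with $2s+4\le N^t$ has linearly many excursions at $K=\sqrt N/(32t)$, provided that $K\ge1$ and $R\ge2Kd$. When $L_\delta$ is polynomial in $N$, the best residual error with polynomial memory is therefore $\Theta(d\sqrt N)$.

For $44\le K\le\sqrt N$, the choice $p=\lceil2\cdot31^2N/K^2\rceil$ attains the level $K$ with
\[
\ln s\le O\Big(\frac N{K^2}\log K\Big)+\ln L_\delta,
\qquad\text{whereas}\qquad
\ln(2s+4)>\frac N{64K^2}
\]
is necessary to escape \eqref{eq:lower}. The same factor $\log K$ separates Lemma \ref{lem:vectors}(a) from Alon's upper bound on the number of nearly orthogonal vectors \cite{Alon}.

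\subsection{Convergence with a Concealed Register}\label{sec:hidden}
Suppose now that the environment sees the past data and the estimates $\theta_0,\dots,\theta_k$, but not the rest of the state. Condition \eqref{eq:noise} is taken with respect to the information of the environment.

\begin{theorem}\label{thm:hidden}
In this setting, Algorithm \ref{alg:hidden} with $n=\lceil8Y^2\ln(2|\mathcal C|T^2)\rceil$ uses $O(NL_{1/T})$ bits. In the units of Section \ref{sec:alg}, it satisfies
\[
E\,X_T(10)\le|\mathcal C|\,(R^2+n)\lceil\sqrt T\rceil+1=O(\sqrt T\log T).
\]
\end{theorem}

\begin{proof}
The state consists of $c$, the grid point $\theta$ of norm at most $R^2$, an integer sum and two counters. This gives the memory bound.

Let $\mathcal G$ be the event that $|z-c^T\theta^*|\le4$ for every epoch and every $c\in\mathcal C$ that occurs at least $n$ times in it, where $z$ is the corresponding mean. By \eqref{eq:quant} and Theorem \ref{thm:pinelis}, $\mathcal G$ fails with probability at most $2T|\mathcal C|e^{-n/(8Y^2)}\le1/T$. On $\mathcal G$, at each update $c^T(\theta-\theta^*)$ has the sign of $c^T\theta-z$ and absolute value at least $1$. Each update then reduces $\|\theta-\theta^*\|^2$ by at least $1$. Hence $\|\theta-\theta^*\|\le R$ throughout, and fewer than $R^2$ updates have been made whenever $\theta\ne\theta^*$.

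Call an epoch \emph{informative} if some choice of $c$ would cause an update. The estimate is constant within an epoch, so the drawn $c$ is independent of the past and of the data in that epoch. An informative epoch therefore produces an update with conditional probability at least $1/|\mathcal C|$. There are never more than $R^2$ updates, so the expected number of informative epochs is at most $|\mathcal C|R^2$.

On $\mathcal G$, an excursion with $\bar\phi_k=c$ implies $|c^T(\theta-\theta^*)|\ge9$. If this happens $n$ times in one epoch for the same $c$, then $|c^T\theta-z|\ge5$ and the epoch is informative. Every other epoch thus has at most $|\mathcal C|n$ excursions. There are at most $\lceil\sqrt T\rceil$ epochs, each of length at most $\lceil\sqrt T\rceil$, and the complement of $\mathcal G$ contributes at most $1$ to the expectation.
\end{proof}

For example, take $K=10$, $R=20d$, $\sigma=d$ and $T=2^{N^2}$, and let $N\to\infty$. With a concealed register, $O(N\log N)$ bits give $T^{1/2+o(1)}$ excursions. If the state is visible, or the tuner is deterministic, then $T^{1-o(1)}$ excursions are unavoidable as long as $2s+4\le e^{N/6400}$.

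Both bias and random fluctuation are needed for the lower bound. If $|\eta_k|\le d$, the update of Algorithm \ref{alg:hidden} can be applied at every sample, with $c=\bar\phi_k$ and $z=\bar y_{k+1}$. This is a classical dead zone. The argument above shows that it has at most $\lceil R/d\rceil^2$ excursions at $K=10$. If the noise has zero conditional mean, Theorem \ref{thm:upper} applies with $p=1$ and any small $d>0$, so any accuracy is reached with $O(N^2L_\delta)$ bits.

\section{Conclusions}\label{sec:conc}
We have examined how far the residual set in \cite{MCGA} can be reduced under the same noise assumptions. When the set is measured through the output, its dependence on the noise variance and on the size of the parameter can be removed with high probability. The bias, however, is amplified by a factor of order $\sqrt N$ by every tuner with a visible state of polynomial size. Reducing the amplification to a constant requires exponential memory or concealed randomization.

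Several questions remain. The bounds on $\log s$ differ by a factor of order $\log K$, and we do not know whether the frequency in \eqref{eq:lower} is sharp. The lower bound concerns recurring peaks of the error, and does not show that its mean square is amplified. It does not cover continuous updates in exact real arithmetic. Finally, the two algorithms have long transients, and we have not addressed the cost of computing a point of \eqref{eq:Theta}.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:vectors}]
In case (a), draw the $u_i$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. Since $N\ge64K^2\ln2>16K^2$, the coordinates are small enough. By Hoeffding's inequality, a given pair has $|u_i^Tu_j|>1/(4K)$ with probability at most $2e^{-N/(32K^2)}\le2M^{-2}$. There are fewer than $M^2/2$ pairs, so some draw succeeds.

In case (b), $N\ge1024$. Let $\ell$ be the power of two with $\ell^2\le N<4\ell^2$, so that $\ell>\sqrt N/2\ge N^{1/4}$. For a polynomial $f$ of degree less than $4t$ over $\mathbb F_\ell$, define
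\[
u_f(a,b)=\ell^{-1}(-1)^{\operatorname{Tr}(bf(a))},\qquad(a,b)\in\mathbb F_\ell^2,
\]
and append $N-\ell^2$ zeros. This gives $\ell^{4t}\ge N^t$ unit vectors. For $f\ne f'$, summing over $b$ shows that $u_f^Tu_{f'}$ is the fraction of points at which $f$ and $f'$ agree. This fraction and the coordinates are at most $4t/\ell\le8t/\sqrt N\le1/(4K)$ in absolute value.
\end{proof}

\begin{proof}[The Gaussian laws in Theorem \ref{thm:lower}]
Let $\beta_l=ld/(2r)$ for $0\le l\le r$. Let $\mathcal Q$ consist of the laws $\mathsf N(\beta_l,\varsigma^2)$, let $\nu_0$ be their uniform mixture, and let $\nu_1=\mathsf N(\rho,\varsigma^2)$. Property (P1) holds because $0\le\beta_l\le d/2$. When $\nu_0$ is used, the index $l$ is drawn first and included in $\F_k$.

Let $f$ satisfy the hypotheses of (P2), and put $\varphi(\beta)=Ef(\beta+\varsigma Z)$ with $Z$ standard Gaussian. The numbers $\varphi(\beta_l)$ are nonpositive and their mean is at least $-\tau$. Thus $\sum_l|\varphi(\beta_l)|\le(r+1)\tau$. The Lagrange basis polynomials for the nodes $\beta_l$ are bounded at $\rho$ by
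\[
\frac{\rho^r(2r/d)^r}{l!\,(r-l)!}\le\frac{(8Kr)^r}{r!}\le(8eK)^r.
\]
Differentiating the Gaussian density gives $\varphi^{(r+1)}(\beta)=\varsigma^{-r-1}E[f(\beta+\varsigma Z)\mathrm{He}_{r+1}(Z)]$. The Hermite polynomial satisfies $E\,\mathrm{He}_{r+1}(Z)^2=(r+1)!$, so $|\varphi^{(r+1)}|\le T\varsigma^{-r-1}\sqrt{(r+1)!}$. Lagrange interpolation with remainder now yields
\[
\nu_1(f)=\varphi(\rho)\le(8eK)^r(r+1)\tau+\frac{T(\rho/\varsigma)^{r+1}}{\sqrt{(r+1)!}}\le\frac1{4M}+\frac1{4M},
\]
by the choices of $\tau$ and $r$. This proves (P2).
\end{proof}

\end{document}
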